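\documentclass{article}

\usepackage[sort,numbers,compress]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}
\setlist{leftmargin=*,itemsep=0pt,topsep=2pt}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\hat}{\widehat}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Fairness Beyond the Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantee of Mandal, Deng, Jana, Wing, and Hsu for classifiers that stay fair when their $n$ training examples are reweighted. After $O(n/\eps^2)$ calls to a cost-sensitive classification oracle, one has a randomized classifier that is $2\eps$-fair under every reweighting, and whose loss exceeds that of the best $\eps$-fair one by at most $O(\eps)$. The original argument uses two discretizations, a Lagrangian game and a regret bound, with a second game for the worst-case loss. Ours uses convexity and the expansion of one squared norm, and it treats the fixed and the worst-case loss together. The printed theorem needs two repairs, which we justify by counterexamples: its benchmark must be fair, and its update rule must be changed. Our update rule is an instance of the classical method of constraint aggregation. A small variant needs only $O(\log n/\eps^2)$ oracle calls.
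\end{abstract}

\section{Introduction}
Classifiers that make decisions about people are often required to treat protected groups alike, for instance by accepting them at similar rates. There are general methods for meeting such a requirement on a given sample \cite{HPS16,ABDL18}.

However, fairness on a sample can disappear when the sample is reweighted. Take two groups of two people, and a classifier that accepts the first person in each group. The acceptance rates are equal under uniform weights. Under the weights $(\frac38,\frac18,\frac18,\frac38)$ they are $\frac34$ and $\frac14$, although each group keeps its total weight. \citet{MDJWH20} therefore ask for a classifier that is fair under all reweightings at once. Their main result (their Theorem~2) is that $O(n/\eps^2)$ rounds of cost-sensitive classification and linear programming suffice when the loss is measured under one fixed weight. An outer loop (their Theorem~1) then extends this to the worst-case loss. Their proof attaches a multiplier to each of exponentially many discretized weights and passes through five lemmas.

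\medskip
\noindent\textbf{Contributions}: Every weighted acceptance rate is an average of the $n$ individual acceptance probabilities. It is therefore enough to bring these $n$ numbers close to a vector that is fair and has small loss, even if no classifier realizes that vector. This observation gives the following results.
\begin{itemize}
\item We prove the guarantee with $\lceil 4n/\eps^2\rceil$ rounds, each consisting of one oracle call and one linear program (Theorem~\ref{thm:main}). The whole proof is the two paragraphs of Appendix~\ref{app:main}. It needs no discretization, multiplier bound, regret bound or equilibrium, and it cites no other result.
\item The same proof covers the worst-case loss in the same number of rounds, so the outer loop disappears. It also applies to any subset of the weights. With a different potential, the number of rounds drops to $O(\log n/\eps^2)$ (Theorem~\ref{thm:log}).
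\item We show that the printed statement has to be repaired (Appendix~\ref{app:printed}). It compares with all hypotheses, where its proof compares with the fair ones. Also, the update rule of their Algorithm~3 can cycle between unfair hypotheses forever. We keep the oracle, the number of rounds and both error bounds, and we replace the update rule.
\end{itemize}

\medskip
\noindent\textbf{Related Work}:
Fair classification was reduced to cost-sensitive classification by \citet{ABDL18}, \citet{KNRW18} and \citet{AIK18}. The argument of \cite{MDJWH20} follows this line, and its outer loop comes from \citet{CLSS17}. We know of no later proof of their theorem. Once the constraints are written in the pairwise form~\eqref{eq:pairs} below, one could apply the reduction of \cite{ABDL18} to the fixed-weight problem. That route still needs a regret bound and a saddle-point analysis, and its bound on the number of rounds grows as $\eps^{-4}$. Fairness over Wasserstein balls, a different model, is studied in \cite{TNKB20,WNH21}.

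The mechanism of our proof is classical. The closest work is the \emph{constraint aggregation} principle of \citet{EKR97}, which repeatedly replaces the constraints of a convex program by a single linear combination of them. Our algorithm is that principle applied to the constraint ``classifier $=$ target''. The estimate on the squared norm is the one behind Blackwell's approachability theorem \cite{B56}. We use it in the form given by \citet{BS15}, who track an average of target points and so avoid projections. Keeping an oracle's answers close to a second sequence of points is also standard in projection-free optimization \cite{BPW22,AN24} and in learning with constraints on confusion matrices \cite{NRT22}. Approachability has been applied to fair online learning \cite{CGS21} and to optimization when the optimal level is unknown \cite{AW26}. Our contribution is to notice that, with the individual acceptance probabilities as coordinates, this one estimate proves the whole robust fairness guarantee.

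\section{Problem and Definitions}\label{sec:defs}
The sample is $((x_i,a_i),y_i)_{i=1}^n$, with protected attributes $a_i$ and labels $y_i\in\{0,1\}$. We identify a hypothesis with its vector of predictions on the sample, so the hypothesis class is an arbitrary nonempty set $\HH\subseteq\{0,1\}^n$. As in \cite{MDJWH20}, we access it through a \emph{cost-sensitive classification oracle}, which takes $c\in\mathbb{R}^n$ and returns a minimizer of $\ip{c}{h}$ over $h\in\HH$. As in their Section~3.3, a randomized classifier is represented by its vector of acceptance probabilities, a point of $\conv\HH$.

A \emph{weight} is a probability vector on the sample. Let $\ell:\{0,1\}^2\to[-M,M]$ be the loss function. For a weight $w$ and any $p\in[0,1]^n$, the risk and the acceptance rate of group $a$ are
\[
\ell(p,w)=\sum_{i=1}^n w_i\bigl(p_i\,\ell(1,y_i)+(1-p_i)\,\ell(0,y_i)\bigr),
\qquad
R(w,a,p)=\frac{\sum_{i:a_i=a}w_ip_i}{\sum_{i:a_i=a}w_i}.
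\]
The demographic parity gap is $\delta^w_{DP}(p)=\max_{a,a'}|R(w,a,p)-R(w,a',p)|$, where $a$ and $a'$ range over the groups of positive weight.

Fix two nonempty sets of weights, $\VV$ for the loss and $\WW$ for fairness, and put
\[
L(p)=\sup_{w\in\VV}\ell(p,w),\qquad D(p)=\sup_{w\in\WW}\delta^w_{DP}(p).
\]
Both functions are suprema of affine functions, hence convex. Since risks and acceptance rates are weighted averages,
\begin{equation}\label{eq:lip}
|L(p)-L(q)|\le 2M\norm{p-q}_\infty,\qquad |D(p)-D(q)|\le 2\norm{p-q}_\infty .
\end{equation}
Given $\eps>0$, our benchmark is the best randomized classifier that is $\eps$-fair throughout $\WW$:
\begin{equation}\label{eq:opt}
\OPT=\min\{L(p): p\in\conv\HH,\ D(p)\le\eps\}.
\end{equation}
Like \cite{MDJWH20}, we assume that a feasible classifier exists. In their setting $\WW$ is the set of all weights. Their fixed-weight problem is the case $\VV=\{w^0\}$, and their min-max problem is the case $\VV=\WW$.

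\section{Design}
We first give the algorithm and its guarantee. We then write its one optimization step as a linear program, and finally reduce the number of rounds.

\subsection{Approximate Fair Classifier}
Along with hypotheses $h_t\in\HH$, the algorithm chooses \emph{targets} $p_t\in[0,1]^n$, which need not lie in $\conv\HH$. Its state is the accumulated difference $z$ between the two sequences. A round has three steps.
\begin{enumerate}
\item Ask the oracle for the cheapest hypothesis under the costs $z$.
\item Among the fair vectors that cost at least as much as this hypothesis, take one of least loss as the target. This step does not consult $\HH$.
\item Add the hypothesis to $z$ and subtract the target.
\end{enumerate}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Training set, sets of weights $\VV$ and $\WW$, fairness level $\eps$, number of rounds $T$.}
$z_0=0$\;
\For{$t=1,\dots,T$}{
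$h_t\in\argmin\{\ip{z_{t-1}}{h}: h\in\HH\}$\;
$p_t\in\argmin\{L(p): p\in[0,1]^n,\ D(p)\le\eps,\ \ip{z_{t-1}}{p}\ge\ip{z_{t-1}}{h_t}\}$\;
$z_t=z_{t-1}+h_t-p_t$\;
}
\KwOut{The uniform mixture $\hat h=\frac1T\sum_{t=1}^T h_t$.}
\caption{Fair Classifier by Target Tracking\label{alg:main}}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is well defined. If $T\ge 4n/\eps^2$, then however ties are broken, its output satisfies
\[
\sup_{w\in\VV}\ell(\hat h,w)\le\OPT+M\eps
\qquad\text{and}\qquad
\delta^w_{DP}(\hat h)\le2\eps\quad\text{for all } w\in\WW .
\]
\end{theorem}

The reason is that the optimal classifier is always an eligible target, so no target has loss above $\OPT$, while the cost constraint keeps $\norm{z_T}_2$ at most $\sqrt{nT}$. The proof is in Appendix~\ref{app:main}.

For $\VV=\{w^0\}$, this is the guarantee of Theorem~2 of \cite{MDJWH20}. For $\VV=\WW$, it gives the conclusion of their Theorems~1 and~2 combined. They reach that conclusion by running the inner algorithm $T_m$ times, with an additional error of $\sqrt{2/T_m}$. Here one run suffices and there is no additional error. The proof uses only convexity and~\eqref{eq:lip}, so it also applies to their equalized odds gap, which is the mean of two gaps of the same form.

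\subsection{Computing the Target}
Let $\WW$ be the set of all weights, and suppose that at least two groups occur (otherwise $D=0$). Then
\begin{equation}\label{eq:pairs}
D(p)=\max_{i,j:\,a_i\ne a_j}(p_i-p_j).
\end{equation}
Indeed, an acceptance rate lies between the smallest and the largest coordinate in its group, and the weight that puts $\frac12$ on each of $i$ and $j$ has gap $|p_i-p_j|$. So for both problems of \cite{MDJWH20}, the target is found by a single linear program in $n+1$ variables, written out in Appendix~\ref{app:lp}.

Equation~\eqref{eq:pairs} also shows that a vector which is $\eps$-fair under all weights is within $\eps$ of a constant vector. If $\HH$ happens to contain both constant classifiers, the better of the two therefore solves the fixed-weight problem up to $2M\eps$. Theorem~\ref{thm:main} does not rely on this shortcut, as it holds for every $\HH$ and every $\WW$.

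\subsection{Reducing the Number of Rounds}
The factor $n$ comes from bounding the maximum norm by the Euclidean norm. The hyperbolic cosine potential of \citet{S77} avoids this loss. The resulting improvement is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:log}
Let $\eps\le1$. In the choice of $h_t$ and $p_t$ in Algorithm~\ref{alg:main}, replace $z_{t-1}$ by the vector $c_t=\sinh(\eps z_{t-1}/4)$, computed coordinatewise. Then the conclusions of Theorem~\ref{thm:main} hold for every $T\ge16\ln(2n)/\eps^2$.
\end{theorem}

\section{Conclusion and Future Work}
Fairness under all reweightings, together with nearly optimal fixed or worst-case loss, follows from approximating one fair vector in each coordinate. The set of weights plays no part in the convergence proof and affects only the computation of the targets. It would be useful to know when that computation is efficient for sets such as divergence balls, in which the total weight of a group can vary. We have not evaluated the algorithm experimentally, and its behavior with heuristic oracles remains to be studied.

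\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $p^*$ attain the minimum in~\eqref{eq:opt}. Since $p^*$ is an average of hypotheses and $h_t$ is the cheapest hypothesis, $\ip{z_{t-1}}{p^*}\ge\ip{z_{t-1}}{h_t}$. Thus $p^*$ belongs to the compact set from which $p_t$ is chosen. So $p_t$ exists, $L(p_t)\le\OPT$ and $D(p_t)\le\eps$. By convexity, the average target $\hat p=\frac1T\sum_t p_t$ also satisfies $L(\hat p)\le\OPT$ and $D(\hat p)\le\eps$.

The choice of $p_t$ gives $\ip{z_{t-1}}{h_t-p_t}\le0$, and $h_t-p_t\in[-1,1]^n$. Hence
\[
\norm{z_t}_2^2=\norm{z_{t-1}}_2^2+2\ip{z_{t-1}}{h_t-p_t}+\norm{h_t-p_t}_2^2\le\norm{z_{t-1}}_2^2+n ,
\]
and so $\norm{z_T}_2^2\le nT$. As $z_T=T(\hat h-\hat p)$, we get $\norm{\hat h-\hat p}_\infty\le\sqrt{n/T}\le\eps/2$. Now~\eqref{eq:lip} gives $L(\hat h)\le\OPT+M\eps$ and $D(\hat h)\le2\eps$. \qed

\subsection{Target linear program}\label{app:lp}
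Let $\WW$ be the set of all weights. Put $E=\{w^0\}$ if $\VV=\{w^0\}$, and let $E$ consist of the $n$ point masses if $\VV=\WW$. In both cases $L(p)=\max_{w\in E}\ell(p,w)$. By~\eqref{eq:pairs}, the target is found by solving
\begin{align*}
\min_{p\in[0,1]^n,\ s\in\mathbb{R}}\quad & s\\
\text{s.t.}\quad & \ell(p,w)\le s\quad\text{for all } w\in E,\\
& p_i-p_j\le\eps\quad\text{whenever } a_i\ne a_j,\\
& \ip{z_{t-1}}{p}\ge\ip{z_{t-1}}{h_t}.
\end{align*}
For other sets of weights the target is still given by a convex program, but we make no claim about its running time.

To keep the numbers short, one may round $p_t$ down to multiples of $1/(2T)$ when updating $z$. Since $\norm{z_{t-1}}_1\le nT$, the squared norm then grows by at most $2n$ per round. Hence $\norm{\hat h-\hat p}_\infty\le\sqrt{2n/T}+1/(2T)\le2\sqrt{n/T}$, and $T\ge16n/\eps^2$ suffices.

\subsection{Proof of Theorem~\ref{thm:log}}
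The first paragraph of Appendix~\ref{app:main} holds for any cost vectors, so it is enough to show that $\norm{z_T}_\infty/T\le\eps/2$. Let $\eta=\eps/4$ and $\Phi_t=\sum_i\cosh(\eta z_{t,i})$. For $|b|\le\eta\le1$ we have $e^{\pm b}\le1\pm b+\eta^2$, and therefore $\cosh(u+b)\le(1+\eta^2)\cosh u+b\sinh u$ for all real $u$. Summing over the coordinates gives
\[
\Phi_t\le(1+\eta^2)\Phi_{t-1}+\eta\ip{c_t}{h_t-p_t}\le(1+\eta^2)\Phi_{t-1}.
\]
Since $\Phi_0=n$, it follows that $\frac12e^{\eta\norm{z_T}_\infty}\le\Phi_T\le ne^{\eta^2T}$. Thus $\norm{z_T}_\infty/T\le\eta+\ln(2n)/(\eta T)\le\eps/2$. \qed

\section{Comparison with the Printed Statements}\label{app:printed}
This appendix accounts for each difference between Theorem~\ref{thm:main} and the statements in \cite{MDJWH20}. None of it is used in the proofs above. The examples use the zero-one loss and uniform $w^0$.

\medskip
\noindent\textbf{The benchmark must be fair}: Their Theorem~2 displays a minimum over all of $\HH$. Take two examples in different groups, with labels $1$ and $0$, and let $\HH=\{0,1\}^2$. That minimum is $0$, but every $p$ with gap at most $2\eps$ has risk $(1-p_1+p_2)/2\ge\frac12-\eps$. So no algorithm meets the displayed bound. Their Definition~1 and the proof of their Lemma~5 both compare with the best fair classifier, as~\eqref{eq:opt} does.

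\medskip
\noindent\textbf{The update rule must change}: Their analysis concerns a learner with a quadratic regularizer, but their Algorithm~3 replaces the regularizer by a linear term. It starts from $h_1=0$ and $\Delta=0$. If $h_t$ is unfair, it finds a weight and a pair of groups with the largest gap, rounds the weight up to a grid point $w'$, and adds $B$ times the gradient of $R(w',a,\cdot)-R(w',a',\cdot)$ to $\Delta$. It then lets $h_{t+1}$ minimize
\[
\eta\,\ell(h,w^0)+\eta\ip{\Delta}{h}+\tfrac12\textstyle\sum_i h_i .
\]

Take the groups $\{1,2\}$ and $\{3,4\}$, all labels equal to $1$, $\HH=\{1100,0110,1001\}$ and $\eps<\frac12$. The problem is feasible, because the mean of the last two hypotheses is constant. Every hypothesis has two ones, so only the term $\ip{\Delta}{h}$ affects the choice. Break the tie at $\Delta=0$ in favor of $1100$, so that $h_2=1100$. A weight with support $\{1,3\}$ exposes the largest possible gap for both $1100$ and $0110$, with opposite signs. Let the algorithm choose the same such weight for both. After rounding, examples $1$ and $3$ carry shares $\theta,\theta'\ge\frac12$ of their groups.

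The response to $1100$ sets $\Delta=B(\theta,1-\theta,-\theta',\theta'-1)$. The three hypotheses then cost $B$, $B(1-\theta-\theta')$ and $B(\theta+\theta'-1)$, so we may take $h_3=0110$. The response to $0110$ returns $\Delta$ to zero, and the cycle repeats. The output accepts example $2$ with probability $1-1/T$ and never accepts example $4$. Under this tie-breaking, its worst-case gap is $1-1/T$ for all $\eta,B>0$.

Restoring the quadratic regularizer would call for a different oracle, and their analysis would still not give the stated rate. Their bound on the excess loss contains the term $2(2M+B)\sqrt{n/T}$, which exceeds $M$ at their values $B=3M/\eps$ and $T=36n/\eps^2$. With this $B$, the term is $O(\eps)$ only when $T=\Omega(n/\eps^4)$.

\medskip
\noindent\textbf{Randomized classifiers}: We measure the gap of a mixture through its acceptance probabilities, as the proof of their Theorem~2 does. Their Section~2 has another convention, in which the benchmark is deterministic and the gap of a mixture is the mean gap of its members. Under that convention the guarantee is immediate. If the constraint is not vacuous, then by~\eqref{eq:pairs} a fair deterministic hypothesis is constant on the sample. The two oracle calls with costs $\pm(1,\dots,1)$ find the constants that lie in $\HH$, and the better one is optimal and has gap zero.

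\medskip
\noindent\textbf{The outer loop}: Theorem~\ref{thm:main} makes their Algorithm~1 unnecessary. For completeness we recall its standard analysis \cite{Z03,CLSS17}. Let $\VV=\WW$ be the set of all weights and let $w_0$ be uniform. In round $t$, an $\alpha$-approximate solver returns a classifier whose vector $g_t$ of losses on the examples satisfies $\ip{g_t}{w_t}\le\OPT+\alpha$. Then $w_{t+1}$ is the projection of $w_t+\eta g_t$ onto $\WW$, where $\eta=\sqrt{2/T_m}$. Assume $\norm{g_t}_2\le1$, a normalization implicit in the regret bound they quote. For every weight $w$,
\[
\norm{w_{t+1}-w}_2^2\le\norm{w_t-w}_2^2+2\eta\bigl(\OPT+\alpha-\ip{g_t}{w}\bigr)+\eta^2 .
\]
Sum over $t=0,\dots,T_m$ and use $\norm{w_0-w}_2\le1$. The mean of $\ip{g_t}{w}$ is then at most $\OPT+\alpha+1/(2\eta T_m)+\eta/2\le\OPT+\alpha+\sqrt{2/T_m}$, which is their Theorem~1.

Some such normalization is necessary. Take all labels equal to $1$, $\HH=\{0,1\}^n$ and $n=2^{T_m+1}$, so that $\OPT=0$. Let $S_{-1}$ be the whole sample and let $S_t$ be the half of $S_{t-1}$ that is lightest under $w_t$. The solver may reject the members of $S_t$ with probability $\eps$ and accept everyone else, since this is $\eps$-fair and has risk at most $\alpha=\eps/2$. The one member of $S_{T_m}$ then has loss $\eps$ in every round, which exceeds $\alpha+\sqrt{2/T_m}$ once $T_m>8/\eps^2$.

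\end{document}
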